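\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\newtheorem*{axtwo}{Axiom 2$'$}
\newtheorem*{axnine}{Axiom 9$'$}
\DeclareMathOperator{\sgn}{sgn}

\title{Group Recommendations:\\Short Proofs of an Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The impossibility theorem of Lev and Tennenholtz says that no group recommendation system satisfies six axioms. We prove it as stated, for all parameter values, using four nodes, one edge and three of the axioms. This proof takes a tie-breaking clause of their positive response axiom literally. We therefore give a second proof, a short induction, which needs no tie-breaking. Like the original argument, it lets opposite influences cancel even when one of the voters also influences other agents. Without either of these two features the axioms become satisfiable for a range of parameters.

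We also show that the axioms of their random walk characterization are inconsistent, and prove a version of it with amended axioms.
\end{abstract}

\section{Introduction}

The axiomatic approach studies a collective decision procedure by listing what is required of it and asking which procedures qualify. Sometimes, as in Arrow's theorem~\cite{Arr51}, none does. A short proof is then especially useful, since it shows a designer where the conflict lies.

Lev and Tennenholtz~\cite{LT17} brought this approach to \emph{group recommendations}. Agents are linked in a trust network, some hold an opinion about a product, and a group of them must be given a single verdict. Their main impossibility result \cite[Theorem~1]{LT17} says that three basic axioms and three axioms about group power cannot hold together. Its proof builds a network depending on parameters $\alpha,\beta,r$, descends to an indivisible subgroup, partitions that subgroup, and ends with a chain of estimates on rounded quantities.

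In this paper we prove the theorem in a few lines (Theorem~\ref{thm:stated}). The basic axioms, as formally stated, already conflict: one says that a new edge breaks a tie, and another says that an edge leaving a voter has no effect. No parameters, partitions or estimates are needed.

This conflict was presumably unintended, so we also treat the axioms in the form in which the original argument uses them. That argument cancels opposite influences more freely than its formal axiom allows. With this cancellation, and with no tie-breaking at all, one induction gives the impossibility over the full parameter range (Theorem~\ref{thm:working}). Each of the two proofs is complete by itself. Proposition~\ref{prop:model} explains why we give both: if tie-breaking edges must leave nonvoters and cancellation is kept as stated, then the axioms of Section~\ref{sec:axioms} numbered 1--6 can be satisfied whenever $\alpha<\beta$ and $r>1$.

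After the model and the axioms, we present these results in Section~\ref{sec:imp}. Section~\ref{sec:walk} turns to the other theorem of \cite{LT17}, a characterization of a random walk system. Its existence assertion is false, and we prove an amended statement.

\section{Related Work}

Axiomatic treatments exist for collaborative filtering~\cite{PHG00} and for ranking systems~\cite{AT05}. For trust-based recommendations to an individual, the approach is due to Andersen et al.~\cite{And08}, and was continued in \cite{RT09,Bor10}. Voting networks, the individual forms of the basic axioms, and the characterization of a random walk system through trust propagation and scale invariance all come from \cite{And08}.

The closest work is \cite{LT17} itself, and we know of no other proof of its theorems. Our first proof shares no step with the one given there. Our second keeps three of its ideas: a large star group, cancellation inside one-voter subgroups, and averaging over the parts of a partition. We fix the excess of negative over positive influence before choosing the size of the star, which removes the estimates. We also need only that groups without voters are \emph{not positive}. The original needs leftover nonvoters to be negative, and appeals for this to an unproved comparison between inside and outside voters.

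Two classical ideas appear as well. Forcing a tie by symmetry and then breaking it is May's argument for majority rule~\cite{May52}. That additive scores behave consistently when groups merge is familiar from the theory of scoring rules~\cite{You75}.

\section{Preliminaries and Model Definitions}

We use the model of \cite{LT17}.

\begin{definition}
A {\bf voting network} $G$ is a finite directed multigraph without loops, in which each node is a $+$ voter, a $-$ voter or a nonvoter. If $(a,b)$ is an edge, then $b$ {\bf influences} $a$. A {\bf group} is a set of nodes. A {\bf recommendation system} $R$ assigns a value $R_G(C)\in\{+,0,-\}$ to every group $C$ of every network $G$.
\end{definition}

We call $C$ \emph{positive}, \emph{tied} or \emph{negative} accordingly, and omit $G$ when it is clear. A \emph{splitting} of $C$ is a partition into two or more nonempty parts. It is positive (negative) if all its parts are.

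\begin{definition}
A {\bf star group} consists of $n\geq1$ voters, all voting $+$, and $m$ nonvoters $u_1,\dots,u_m$. The nodes influencing $u_i$ are exactly these $n$ voters and a set $D^i$ of $-$ voters outside the group. The sets $D^i$ are pairwise disjoint.
\end{definition}

\section{The Axioms}\label{sec:axioms}

We keep the numbering of \cite{LT17}.

\subsection{The Basic Axioms}

\begin{axiom}
{\bf Anonymity:} Renaming nodes preserves recommendations. Reversing all votes reverses all recommendations.
\end{axiom}

\begin{axiom}
{\bf Positive Response:} Let $a\notin C$ be a $+$ voter that influences no member of $C$, and let $c\in C$.
\begin{enumerate}
\item[(a)] If $C$ is positive or tied, then $C\cup\{a\}$ is positive. (Here $C$ may be empty.)
\item[(b)] If $C$ is positive or tied, then $C$ is positive after the edge $(c,a)$ is added.
\item[(c)] If $b\notin C$ is a $-$ voter and no edge enters $a$ or $b$, then adding both $(c,a)$ and $(c,b)$ preserves $R(C)$.
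\end{enumerate}
\end{axiom}

\begin{axiom}
{\bf Independence of Irrelevant Stuff:} Deleting a node outside $C$ that is unreachable from $C$ preserves $R(C)$. So does deleting an edge that leaves a voter.
\end{axiom}

Axiom~2 is the formal version in \cite{LT17}. The surrounding text differs from it in two ways. The informal description asks only that a new edge keep a positive group positive. And Step~3 of the impossibility proof applies (c) to $+$ voters that influence several nonvoters. The following version reflects both differences.

\begin{axtwo}
{\bf Positive Response with Shared Cancellation:} Let $c\in C$ be a nonvoter, and let $a\notin C$ be a $+$ voter that does not influence $c$.
\begin{enumerate}
\item[(i)] If no edge enters $a$ and $C$ is positive, then $C$ stays positive after $(c,a)$ is added.
\item[(ii)] If $b\notin C$ is a $-$ voter and no edge enters $b$, then adding both $(c,a)$ and $(c,b)$ preserves $R(C)$.
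\end{enumerate}
\end{axtwo}

To \emph{cancel} a pair of edges is to use (ii) in reverse.

\subsection{Group Power Axioms}

Let $\alpha,\beta\geq1$ and $r>0$ be real numbers.

\begin{axiom}
{\bf $\alpha$-centripetal:} A star group with $|D^i|\leq\alpha n$ for all $i$ is positive.
\end{axiom}

\begin{axiom}
{\bf $(\beta,r)$-centrifugal:} A star group with $m\geq rn$ and $|D^i|\geq\beta n$ for all $i$ is negative.
\end{axiom}

\begin{axiom}
{\bf Internal Consistency:} A group that has a negative splitting and no positive splitting is negative, and likewise with the signs exchanged.\footnote{This is how the axiom is described and used in \cite{LT17}. Its formal statement uses the same letter for the number of parts in the two partitions being compared. Requiring these numbers to agree gives a stronger axiom, so Theorems~\ref{thm:stated} and~\ref{thm:working} cover that reading too. Proposition~\ref{prop:model} concerns the version stated here.}
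\end{axiom}

\subsection{Influence Structure Axioms}

These axioms are needed only in Section~\ref{sec:walk}. A node is \emph{terminal} if no edge leaves it.

\begin{axiom}
{\bf Trust Propagation:} Let $u\neq v$ be nonvoters, let $(v,w_1),\dots,(v,w_k)$, $k\geq1$, be all the edges leaving $v$, and suppose there are exactly $k$ copies of $(u,v)$. Replacing these copies by $(u,w_1),\dots,(u,w_k)$, with any loops discarded, preserves all recommendations.\footnote{The treatment of edges from $v$ back to $u$ is not clear in \cite{LT17}. Counting them and discarding the resulting loops is our convention.}
\end{axiom}

\begin{axiom}
{\bf Scale Invariance:} Replacing each edge leaving a given nonvoter by $k\geq1$ copies preserves all recommendations.
\end{axiom}

\begin{axnine}
{\bf Simultaneous Inclusiveness:} Suppose every edge goes from a nonvoter to a terminal node, and every nonterminal member of $C$ has exactly $s\geq1$ outgoing edges. Form an edgeless network from $s$ copies of each terminal member of $C$, together with one copy of $v$ for each edge $(c,v)$ with $c\in C$. Copies keep their votes. The group of all nodes of this network has the same recommendation as $C$.
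\end{axnine}

Axiom~9 of \cite{LT17}, proportional inclusiveness, replaces one nonvoter at a time. Together with Axiom~3, it gives the case of Axiom~9$'$ in which $C$ has just one nonterminal member, influenced only by voters outside $C$. We call this the \emph{single-member case}. It is all we need from the original axiom.

\section{The Impossibility Result}\label{sec:imp}

The second sentence of the following theorem contains \cite[Theorem~1]{LT17}, which assumes $1<\alpha,\beta<\infty$ and $0<r<\infty$.

\begin{theorem}\label{thm:stated}
No recommendation system satisfies Axioms 1--3. In particular, none satisfies Axioms 1--6, whatever the values of $\alpha$, $\beta$ and $r$.
\end{theorem}

\begin{proof}
Take the edgeless network with $+$ voters $a,a'$ and $-$ voters $b,b'$, and let $C=\{a,b\}$. Reversing all votes and then exchanging $a$ with $b$ and $a'$ with $b'$ restores both the network and the group. So $C$ is tied, by Axiom~1. Now add an edge from either member of $C$ to $a'$. By Axiom~2(b), $C$ becomes positive. But the new edge leaves a voter, so by Axiom~3, $C$ is still tied.
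\end{proof}

One can block this proof by requiring $c$ to be a nonvoter in Axiom~2(b), or by deleting the words ``or tied'' there. Both amendments retain Axiom~2$'$(i). Neither helps if cancellation works as it does in the original argument.

\begin{theorem}\label{thm:working}
Let $1<\alpha,\beta<\infty$ and $0<r<\infty$. No recommendation system satisfies Axioms 1, 2$'$ and 3--6.
\end{theorem}

\begin{proof}
Fix integers $q\geq r$ and $e\geq\beta$, and then an integer $k$ with $k+e\leq\alpha k$. Build a star group $S$, without parallel edges, with $k$ voters, $qk$ nonvoters and $|D^i|=k+e$ for all $i$. The network has no other edges. By Axiom~4, $S$ is positive.

\medskip
\noindent{\bf Step 1: No set $U$ of nonvoters of $S$ is positive.}

Give each member of $U$ edges to $e$ new $+$ voters of its own. If $U$ was positive, it stays positive, by Axioms~3 and~2$'$(i). Each member now has $k+e$ influences of each sign, and we cancel them all. Axiom~3 then deletes every node outside $U$. No votes remain, so $U$ is tied by Axiom~1. Hence it was not positive.

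\medskip
\noindent{\bf Step 2: Every $C\subseteq S$ with $n\geq1$ voters and at least $qn$ nonvoters is negative.}

We use induction on $n$. If $n=1$, cancel at each nonvoter of $C$ its $k-1$ edges to outside $+$ voters against $k-1$ of its edges to $-$ voters. This makes $C$ a star group with $|D^i|=e+1\geq\beta$, which is negative by Axiom~5.

If $n\geq2$, separate one voter and $q$ nonvoters from the rest of $C$. By induction this is a negative splitting. Suppose $C$ also had a positive splitting. By Step~1 each part would contain a voter, so each would have fewer than $n$ voters. Some part has at least $q$ nonvoters per voter, and it is negative by induction. So there is no positive splitting, and $C$ is negative by Axiom~6.

\medskip
Taking $C=S$ gives a contradiction.
\end{proof}

\begin{example}
For $\alpha=2$, $\beta=3$ and $r=1$, take three voters and three nonvoters, with six $-$ voters influencing each nonvoter. The whole group is positive because $6\leq2\cdot3$. In a pair made of a voter and a nonvoter, cancellation leaves four $-$ voters, so the pair is negative. Step~2 carries this to two pairs, and then to all three.
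\end{example}

Theorem~\ref{thm:working} does depend on group power. For a nonvoter $u$, let $\mu(u)$ be the number of $+$ voters influencing $u$ minus the number of $-$ voters influencing $u$. Score voters by $\pm1$ and nonvoters by $2\mu(u)/r$, and recommend the sign of the group's total. This system satisfies Axioms 1, 2$'$ and 3--6 when $\alpha=1<\beta$.

The proofs of the impossibility are now complete. The next result, which they do not use, shows that the theorem fails if one amends Axiom~2(b) and keeps the stated cancellation clause.

\begin{proposition}\label{prop:model}
Let $1\leq\alpha<\beta$ and $r>1$. If Axiom~2(b) is required only for nonvoters $c$, then some recommendation system satisfies Axioms 1--6.
\end{proposition}

\begin{proof}
{\bf Step 1: Define the system.} We attach three numbers to a group $C$.

Call $C$ \emph{$+$-anchored} if it contains a $+$ voter and no $-$ voter, and either it has at most one nonvoter, or all its nonvoters satisfy $\mu(u)\geq(1-\alpha)\kappa(C)$. Here $\kappa(C)$ is the number of $+$ voters in the network that influence every nonvoter of $C$. A group is \emph{$-$-anchored} if reversing all votes makes it $+$-anchored. Let $x(C)$ be $1$ or $-1$ in these two cases, and $0$ otherwise.

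Let $h(C)=1$ if $C$ has a positive splitting and no negative one, $h(C)=-1$ in the opposite case, and $h(C)=0$ otherwise.

Choose $\lambda$ with $\tanh\lambda>1/r$. Score voters by $\pm1$ and nonvoters by $\tanh(\lambda\mu(u))$, and let $w(C)$ be the total score of $C$.

Let $R(C)$ be the sign of the first nonzero entry of $(x(C),h(C),w(C))$, or $0$ if there is none. This is a recursion on $|C|$. With the order $-<0<+$, the value $R(C)$ is nondecreasing in each entry, and $h(C)$ is nondecreasing in the recommendations of proper subgroups.

\medskip
\noindent{\bf Step 2: Check the basic axioms.}
Axioms~1 and~3 are immediate. The operations in 2(b) and 2(c) do not change $\kappa$, or its counterpart for $-$ voters, on subgroups of $C$ with two or more nonvoters: each newly attached voter influences only one member. The operation in 2(c) also preserves $\mu$. It therefore preserves $x$ and $w$, and hence $R$, on all subgroups of $C$.

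The operations in 2(a) and 2(b) strictly increase $w$, so it suffices to show that they do not decrease $x$ or $h$. In 2(b), $\mu(c)$ increases. Thus $x$ and $w$ do not decrease on any subgroup of $C$, and by induction neither do $h$ and $R$.

For 2(a), use induction on $|C|$, noting that $\{a\}$ is positive. Adding $a$ does not decrease $x$. A positive splitting of $C$ extends to $C\cup\{a\}$ by the part $\{a\}$. In a negative splitting of $C\cup\{a\}$, the part containing $a$ has other members, and by induction it stays negative when $a$ is removed. This gives a negative splitting of $C$. So $h$ does not decrease.

\medskip
\noindent{\bf Step 3: Check the group power axioms.}
A star group with all $|D^i|\leq\alpha n$ is $+$-anchored, which gives Axiom~4.

A subgroup of a $+$-anchored group is $+$-anchored if it contains a voter, because $\kappa$ can only grow. So a $+$-anchored group has no negative splitting, and symmetrically for $-$. Thus $x$ and $h$ never have opposite signs, which gives Axiom~6.

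Finally, let $S$ be a star group as in Axiom~5. Its nonvoters have $\mu(u)\leq(1-\beta)n<(1-\alpha)n\leq0$. Hence every anchored subgroup of $S$ has a $+$ voter and at most one nonvoter, and so has $w>0$. Since $w$ is additive, induction on size gives $R=\sgn w$ on all subgroups of $S$. As $\mu(u)\leq-1$, we get $w(S)\leq n-m\tanh\lambda<n-m/r\leq0$.
\end{proof}

\section{The Random Walk Characterization}\label{sec:walk}

Start a walk at a node $c$, and follow uniformly random outgoing edges until a voter or a terminal node is reached. Let $\rho(c)$ be the probability of stopping at a $+$ voter minus that of stopping at a $-$ voter. Define
\[
W_G(C)=\sgn\sum_{c\in C}\rho(c).
\]
Theorem~2 of \cite{LT17} asserts that a random walk system is the unique one satisfying Axioms 1--3 and 7--9. Its proof works with $W$, while Definition~4 there sums the signs of the $\rho(c)$. Under either definition, Theorem~\ref{thm:stated} shows that the existence assertion is false and the uniqueness assertion vacuous. We first show that amending Axiom~2(b) does not change this.

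\begin{lemma}\label{lem:may}
Under Axioms 1, 2(a) and 3, a group in an edgeless network is recommended the majority vote of its members, and is tied if there is no majority.
\end{lemma}

\begin{proof}
We follow May~\cite{May52}. If the votes in the group are balanced, delete all other nodes and apply Axiom~1. Otherwise, by symmetry, let $+$ have the majority. Start from a balanced subgroup that omits only the surplus $+$ voters, and add these one at a time by Axiom~2(a).
\end{proof}

\begin{proposition}
No recommendation system satisfies Axioms 1, 2(a), 2(c), 3 and the single-member case of Axiom~9$'$.
\end{proposition}

\begin{proof}
Let $C$ consist of an isolated $+$ voter and a nonvoter $u$ with one edge, to an outside $-$ voter. Inclusiveness turns $C$ into one voter of each sign, so $C$ is tied. Now give $u$ edges to a new $+$ voter and a new $-$ voter. By Axioms~3 and~2(c), $C$ stays tied. But inclusiveness, with $s=3$, turns it into four $+$ voters and two $-$ voters, which is positive by Lemma~\ref{lem:may}.
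\end{proof}

A characterization does hold if we drop 2(b) and 2(c) and use simultaneous inclusiveness. We use the simultaneous form because replacing one nonvoter copies every other member $s$ times, so repeated single replacements need not terminate.

\begin{theorem}
$W$ is the unique recommendation system satisfying Axioms 1, 2(a), 3, 7, 8 and 9$'$.
\end{theorem}

\begin{proof}
{\bf Part 1: $W$ satisfies the axioms.}
Axioms 1, 2(a), 3 and 8 are immediate. The operation in Axiom~7 merges two steps of the walk into one, and discarding loops only removes waiting at $u$. (If only loops were left at $u$, then $\rho(u)=0$ before and after.) So it preserves $\rho$. In Axiom~9$'$, each nonterminal member $c$ has $s\rho(c)=\sum_{(c,v)}\rho(v)$, so the operation multiplies the group's total by $s$.

\medskip
\noindent{\bf Part 2: No other system does.}
Let $R$ satisfy the axioms, and fix $G$ and $C$. Delete the edges leaving voters, and then visit each nonvoter $v$ once. If $v$ is terminal, do nothing. Otherwise treat in turn each $u$ with an edge to $v$. If $u$ has $j$ such edges and $v$ currently has $k$ outgoing edges, scale $u$ by $k$ and $v$ by $j$, and apply Axiom~7. When this is done, no edge enters $v$.

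These operations never create an edge into a node that had none, or out of a terminal node. So in the end every edge goes from a nonvoter to a terminal node. Scale the nonterminal members of $C$ to a common out-degree and apply Axiom~9$'$. We reach an edgeless network, where $R$ and $W$ agree by Lemma~\ref{lem:may}. Every step preserved both recommendations, so $R_G(C)=W_G(C)$.
\end{proof}

The plan of this proof, reducing the network and then taking a majority, is that of \cite{And08,LT17}.

\section{Discussion and Conclusions}

The impossibility theorem of Lev and Tennenholtz has two short explanations. For the axioms as stated, an edge leaving a voter must both break a tie and have no effect. With shared cancellation in place of tie-breaking, a fixed excess of negative influence defeats one voter, and internal consistency passes this verdict up to any number of voters. The centripetal axiom with $\alpha>1$ demands that enough voters overcome any fixed excess.

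Proposition~\ref{prop:model} shows that the exact form of cancellation matters. Its system is artificial, and its definition ranges over all splittings of a group. It would be interesting to know whether a natural and efficiently computable system satisfies the same axioms.

\end{document}
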